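# A short proof of the PAC guarantee for volumetric-spanner sampling in linear-in-parameter bandit models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the algorithm VSBAI of Bhat and Amballa, which finds near-optimal decisions in a linear-in-parameter bandit by sampling a volumetric spanner and fitting least squares. Their main theorem has one clause for sub-Gaussian noise and one for Gaussian noise. We give a short, self-contained proof of the sub-Gaussian clause, with its exact constants and for spanners of every size. The core is one integral, which is shifted, dilated and then cancelled. The Gaussian clause cannot be proved as stated, because it is false. We determine exactly the dimensions and confidence levels at which it holds, and prove it there.

## 1 INTRODUCTION

In best-arm identification with fixed confidence, a learner samples noisy rewards until it can name a good decision with a prescribed error probability. For linear rewards, the problem was studied on finite sets by Soare et al. [2014], and on the sphere by Jedra and Proutiere [2020]. Bhat and Amballa [2022] treated general compact decision sets using volumetric spanners [Hazan and Karnin, 2016]. More recently, Maiti et al. [2026] determined the complexity of non-adaptive sampling up to constant factors.

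The analysis of a non-adaptive algorithm rests on a tail bound for the least-squares error. A standard way to obtain one is the method of mixtures, which integrates a scalar exponential bound over all directions [Robbins and Siegmund, 1970, de la Peña et al., 2004, Abbasi-Yadkori et al., 2011]. Bhat and Amballa use its martingale form. The work closest to ours is the martingale-free form of Hsu et al. [2012]; see also Wainwright [2019, Theorem 2.6] and Garivier and Pilliat [2025].

In this paper, we give a simpler proof of Theorem 4.4 of Bhat and Amballa. Neither the idea of mixing nor the resulting moment inequality is new. The simplification is to carry out the whole argument in the norm defined by the sampled decisions, and to leave the mixing weight unnormalized. The same constant then appears on both sides of an inequality and cancels. No martingale, matrix factorization or evaluation of an integral is needed.

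Section 2 describes the problem and the algorithm. Section 3 contains the entire proof of the sub-Gaussian clause and compares it with earlier arguments. Section 4 settles the Gaussian clause. All references to statements of Bhat and Amballa are to the version submitted to UAI 2022; we have not compared it with the proceedings version.

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on the decision set, and $e_1,\dots,e_f$ for the standard basis of $\mathbb R^f$. The probability that a chi-square variable with $f$ degrees of freedom exceeds $x$ is denoted by $Q_f(x)$.

## 2 PROBLEM SETUP

Let $\mathcal D\subset\mathbb R^d$ be compact, and let $\phi:\mathcal D\to\mathbb R^f$ be a continuous map whose image spans $\mathbb R^f$. For $\theta\in\mathbb R^f$, define the reward function and its *gap* by

$$g_\theta(s)=\theta^{\mathrm T}\phi(s),\qquad \Delta_\theta(s)=\max_{\mathcal D}g_\theta-g_\theta(s).$$

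The decision $s_t$ at epoch $t$ yields $y_t=g_\mu(s_t)+\eta_t$, where $\mu\in\mathbb R^f$ is unknown. The noise satisfies one of the following assumptions, with $\sigma>0$ known.

**Assumption 1.** The $\eta_t$ are i.i.d. and centred, and $\mathbb E e^{\lambda\eta_t}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption 2.** The $\eta_t$ are i.i.d. with law $\mathcal N(0,\sigma^2)$.

Fix $\varepsilon>0$ and $\delta\in(0,1)$. An algorithm with output $\hat{\mathcal D}\subseteq\mathcal D$ *succeeds* if

$$\{\Delta_\mu=0\}\subseteq\hat{\mathcal D}\subseteq\{\Delta_\mu\le\varepsilon\},\tag{1}$$

that is, if it returns all the maximizers and only $\varepsilon$-optimal decisions. It is *$(\varepsilon,\delta)$-PAC* if it stops almost surely and succeeds with probability at least $1-\delta$.

Let $L\ge1$ and $m\ge f$. Points $p_1,\dots,p_m\in\mathcal D$ are *$(L,m)$-volumetric* if every $s\in\mathcal D$ admits a representation

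$$\phi(s)=\sum_{i=1}^m c_i\phi(p_i),\qquad \sum_{i=1}^m c_i^2\le L^2.\tag{2}$$

VSBAI samples such points in rounds. Put

$$\rho_k=\frac{k\varepsilon^2}{16L^2\sigma^2}.$$

The number of rounds is the least positive integer $k$ satisfying

$$2^{f/2}e^{-\rho_k/4}<\delta\qquad\text{under Assumption 1},\tag{3}$$

$$2e^{-\rho_k/2}<\delta\qquad\text{under Assumption 2}.\tag{4}$$

Neither rule involves the rewards, so $k$ is deterministic and the algorithm can be written as follows.

**Algorithm 1** VSBAI [Bhat and Amballa, 2022]

1. Sample each of $p_1,\dots,p_m$ once in each of $k$ rounds, for a total of $\tau=km$ epochs.
2. Compute the least-squares estimate $\hat\mu$, which is the solution of
$$\sum_{t=1}^{\tau}\big(y_t-g_{\hat\mu}(s_t)\big)\phi(s_t)=0.\tag{5}$$
3. Return $\hat{\mathcal D}=\{\Delta_{\hat\mu}\le\varepsilon/2\}$.

Equation (5) has a unique solution because, by (2), the vectors $\phi(p_i)$ span $\mathbb R^f$. From now on, $w=\hat\mu-\mu$ denotes the estimation error.

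## 3 VSBAI UNDER SUB-GAUSSIAN NOISE

We first make two deterministic observations, valid for any number of rounds. Both are condensed forms of steps taken by Bhat and Amballa.

### 3.1 FROM UNIFORM ERROR TO GAPS

Replacing $\mu$ by $\hat\mu$ moves each of the two terms in the gap by at most $\|g_w\|_\infty$. Hence, if $\|g_w\|_\infty\le\varepsilon/4$, then $|\Delta_{\hat\mu}-\Delta_\mu|\le\varepsilon/2$ everywhere, and so

$$\{\Delta_\mu=0\}\subseteq\{\Delta_{\hat\mu}\le\varepsilon/2\}\subseteq\{\Delta_\mu\le\varepsilon\}.$$

This is (1).

### 3.2 THE NORM OF THE DESIGN

For $u,v\in\mathbb R^f$, define

$$\langle u,v\rangle=\frac1{\sigma^2}\sum_{t=1}^{\tau}g_u(s_t)g_v(s_t),\qquad \|u\|^2=\langle u,u\rangle .$$

By (2) and the Cauchy–Schwarz inequality,

$$\|g_u\|_\infty^2\le L^2\sum_{i=1}^m g_u(p_i)^2=\frac{L^2\sigma^2}{k}\|u\|^2 .$$

Since $g_u\equiv0$ only for $u=0$, this shows that $\|\cdot\|$ is a norm. Taking $u=w$ and using Subsection 3.1, we also obtain

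$$\|w\|^2\le\rho_k\quad\Longrightarrow\quad\text{Algorithm 1 succeeds}.\tag{6}$$

### 3.3 THE MAIN THEOREM

The following is the sub-Gaussian clause of Theorem 4.4 of Bhat and Amballa.

**Theorem 3.1.** *Under Assumption 1, Algorithm 1 with rule (3) is $(\varepsilon,\delta)$-PAC, and*

$$\tau\le m\left[1+\frac{64L^2\sigma^2}{\varepsilon^2}\ln\frac{2^{f/2}}{\delta}\right].$$

*Proof.* Rule (3) makes $k$ the least integer exceeding $64L^2\sigma^2\varepsilon^{-2}\ln(2^{f/2}/\delta)$. This gives the bound on $\tau$.

The residuals in (5) equal $\eta_t-g_w(s_t)$. Multiplying (5) by $u^{\mathrm T}$ therefore gives

$$\langle u,w\rangle=\frac1{\sigma^2}\sum_{t=1}^{\tau}g_u(s_t)\,\eta_t .\tag{7}$$

The $s_t$ are deterministic and the $\eta_t$ are independent, so Assumption 1 yields $\mathbb E e^{\langle u,w\rangle}\le e^{\|u\|^2/2}$ for each $u$.

Let $J=\int_{\mathbb R^f}e^{-\|u\|^2}\,\mathrm du$, which is positive and finite because $\|\cdot\|$ is a norm. Then

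$$
\begin{aligned}
J\,\mathbb E e^{\|w\|^2/4}
&=\mathbb E\int e^{\|w\|^2/4-\|u-w/2\|^2}\,\mathrm du &&\text{(shift by $w/2$)}\\
&=\int e^{-\|u\|^2}\,\mathbb E e^{\langle u,w\rangle}\,\mathrm du &&\text{(expand the square; Tonelli)}\\
&\le\int e^{-\|u\|^2/2}\,\mathrm du=2^{f/2}J &&\text{(dilate by $\sqrt2$)}.
\end{aligned}\tag{8}
$$

Cancel $J$. Markov's inequality and (3) give

$$\mathbb P\big(\|w\|^2>\rho_k\big)\le 2^{f/2}e^{-\rho_k/4}<\delta,$$

and (6) finishes the proof. □

### 3.4 COMPARISON WITH EARLIER PROOFS

The original proof passes through three lemmas on exponential moments, a family of supermartingales, a lemma on mixtures of supermartingales, an explicit Gaussian integral and Ville's maximal inequality. Display (8) and Markov's inequality replace all of these.

The original proof also applies its Proposition C.1, which concerns vectors in $\mathbb R^f$, to the noise vectors of the rounds, which lie in $\mathbb R^m$. As written, it gives the factor $2^{m/2}$, and hence the stated constant only when $m=f$. In (8), the integral is over the parameter space, so the factor is $2^{f/2}$ for every $m$.

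The shortest earlier route to the same constant that we know is through Remark 2 and the regression example of Hsu et al. [2012]. Written out in full, it has four steps:

1. Whiten the least-squares error with the inverse square root of the design's Gram matrix.
2. Introduce an independent Gaussian vector and use its moment generating function.
3. Diagonalize the resulting quadratic form, using rotational invariance.
4. Evaluate the moment generating function of a chi-square variable.

Our proof shares with that route the exchange of an expectation and an integral. Steps 1 and 3 disappear, since shifting and dilating require no special coordinates. The two Gaussian evaluations in steps 2 and 4 are replaced by the cancellation of $J$. Nothing is lost, because (8) is an equality for Gaussian noise.

Two other results also give this constant. One is the self-normalized bound of Abbasi-Yadkori et al. [2011], with the Gram matrix as regularizer; its proof uses a stopped supermartingale and a determinant computation. The other is Theorem 2 of Liu et al. [2025], applied after whitening; its proof uses a bound on ratios of Bessel functions. The standard covering argument gives a larger constant, as Liu et al. explain.

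## 4 VSBAI UNDER GAUSSIAN NOISE

The Gaussian clause of the original theorem makes two assertions about rule (4). The first is

$$\tau\le m\left[1+\frac{32L^2\sigma^2}{\varepsilon^2}\ln\frac2\delta\right].$$

This is true, since $k$ is the least integer exceeding $32L^2\sigma^2\varepsilon^{-2}\ln(2/\delta)$. The second is that the algorithm remains $(\varepsilon,\delta)$-PAC. The argument given for it applies Gaussian concentration to $\|g_w\|_\infty$. However, that inequality controls deviations from the mean, and the mean is omitted.

To see what is true, we compute the worst-case failure probability. The *sphere instance* has $\mathcal D=\{s\in\mathbb R^f:\|s\|_2=1\}$, $\phi(s)=s$, $L=1$, $m=f$ and $p_i=e_i$. The upper bound in the next result is the classical confidence-ellipsoid argument of Scheffé [1953], in the case of known variance. Appendix A contains the proof.

**Proposition 4.1.** *Under Assumption 2, Algorithm 1 run for any fixed number $k$ of rounds fails with probability at most $Q_f(\rho_k)$. Equality holds on the sphere instance with $\mu=0$.*

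Thus $Q_f(\rho_k)\le\delta$ is a valid replacement for (4), and on the sphere no smaller number of rounds suffices. Our last result, proved in Appendix B, describes when (4) itself is valid.

**Proposition 4.2.** *Suppose Assumption 2 holds and Algorithm 1 uses rule (4).*

1. *Given $f$ and $\delta$, the algorithm is $(\varepsilon,\delta)$-PAC for all $\varepsilon>0$ and all instances of feature dimension $f$ if and only if*
$$Q_f\big(2\ln(2/\delta)\big)\le\delta.\tag{9}$$
2. *Condition (9) holds for every $\delta$ when $f\le2$. It fails whenever $f\ge3$ and $\delta<2e^{-\pi}\approx0.086$.*
3. *Fix $\varepsilon$, $\delta$ and $\sigma$. On the sphere instance with $\mu=2\varepsilon e_1$, the probability that the output contains a decision that is not $\varepsilon$-optimal tends to $1$ as $f\to\infty$.*

In particular, at $\delta=0.05$ the Gaussian clause is false in every dimension $f\ge3$. The third statement shows that the failure is not an artefact of ties at $\mu=0$. It agrees with the lower bound of order $f^2/\varepsilon^2$ for the unit ball [Maiti et al., 2026], since rule (4) uses a number of samples that is only linear in $f$.

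## 5 CONCLUSION

We have derived the sub-Gaussian guarantee for VSBAI, with its original constants, from the normal equations, the Cauchy–Schwarz and Markov inequalities, and two changes of variable. The same reduction gives the exact worst-case failure probability under Gaussian noise. It shows that the Gaussian stopping rule is valid precisely under condition (9), and supplies a replacement that is valid in every dimension.

## A PROOF OF PROPOSITION 4.1

Identity (7) holds for any fixed $k$. Under Assumption 2, it shows that $\langle u,w\rangle$ has law $\mathcal N(0,\|u\|^2)$ for every $u$. The coordinates of $w$ in a basis orthonormal for $\langle\cdot,\cdot\rangle$ are therefore independent standard normal variables. Hence $\mathbb P(\|w\|^2>\rho_k)=Q_f(\rho_k)$, and (6) gives the upper bound.

On the sphere instance with $\mu=0$, every decision is a maximizer, so success means that $\hat{\mathcal D}=\mathcal D$. Here $\hat\mu=w$, and the largest value of $\Delta_{\hat\mu}$ is $2\|w\|_2$. The algorithm therefore succeeds exactly when $\|w\|_2\le\varepsilon/4$. Since $\|w\|^2=k\|w\|_2^2/\sigma^2$ and $L=1$, this is the event $\|w\|^2\le\rho_k$. □

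## B PROOF OF PROPOSITION 4.2

Put $x=2\ln(2/\delta)$. Rule (4) selects the integer $k$ for which

$$x<\rho_k\le x+\frac{\varepsilon^2}{16L^2\sigma^2}.$$

If (9) holds, Proposition 4.1 bounds the failure probability by $Q_f(\rho_k)\le Q_f(x)\le\delta$. If (9) fails, take the sphere instance with $\mu=0$. Its failure probability is $Q_f(\rho_k)$, which tends to $Q_f(x)>\delta$ as $\varepsilon\to0$. This proves the first statement.

For $f\le2$, we have $Q_f(x)\le Q_2(x)=e^{-x/2}=\delta/2$. For $f\ge3$,

$$Q_f(x)\ge Q_3(x)=\int_x^\infty\sqrt{\frac{y}{2\pi}}\,e^{-y/2}\,\mathrm dy\ge\sqrt{\frac{2x}{\pi}}\,e^{-x/2}=\delta\sqrt{\frac{\ln(2/\delta)}{\pi}}.$$

The right side exceeds $\delta$ when $\delta<2e^{-\pi}$. This proves the second statement.

For the third statement, note that $k$ does not depend on $f$. The coordinates of $\hat\mu-2\varepsilon e_1$ are independent with law $\mathcal N(0,\sigma^2/k)$. Thus the law of the first coordinate $\hat\mu_1$ does not depend on $f$, while $\|\hat\mu\|_2\to\infty$ in probability by the law of large numbers.

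Almost surely, the output contains the estimated maximizer $\hat s=\hat\mu/\|\hat\mu\|_2$. Its true reward is $2\varepsilon\hat\mu_1/\|\hat\mu\|_2$, which tends to $0$ in probability. The optimal reward is $2\varepsilon$, so $\mathbb P(\Delta_\mu(\hat s)>\varepsilon)\to1$. □
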